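\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opspan}{span}

\title{PLS shrinkages without determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shrinkage vector of a PLS regression is known to be an average of corner
shrinkages that depend on the data matrix alone, with explicit weights that are
proportional to monomials in the squared observations. A short proof of this
theorem is given. The deviation of each corner from the shrinkage vector is
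written by Lagrange's formula, and the weighted sum of these deviations is seen
to be a combination of the normal equations. No determinant, permutation or
induction is used. The possible patterns of shrinkage and expansion are then
derived from the same two formulae.
\end{abstract}

\section{Introduction}

Along each principal axis of the data matrix, Partial Least Squares (PLS)
multiplies the least squares coefficient by a so-called shrinkage factor. These
factors depend nonlinearly on the response, and they oscillate around one
\cite{ButlerDenham,FrankFriedman,Lingjaerde}. The main theorem of Foschi
\cite[Theorem 2.3]{Foschi} makes the dependence explicit. With $n$ PLS
directions, the shrinkage vector is a convex combination, with weights in closed
form, of those produced by responses lying on just $n$ principal axes. An
equivalent formula had been obtained by Blaz\`ere, Gamboa and Loubes by means of
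discrete orthogonal polynomials (see \cite[Theorem 4.1]{BGL1} and
\cite[equation (10)]{BGL2}).

The identity has two classical ancestors. The first is Jacobi's theorem that a
least squares solution is an average of the solutions of square subsystems
\cite{BenTal,Berg,Jacobi}. Its version for polynomial fitting, where these
solutions are interpolants, is the subject of \cite{Chang}, and an account of its
many rediscoveries is given in \cite{Kassel}. The usual proof combines Cramer's
rule with the Cauchy--Binet formula. This is the route of \cite{Foschi}, and a
very compact version of it is in \cite[Section 3.1]{Holmes}. An inductive proof
is due to Derezi\'nski and Warmuth \cite{DW}. The second ancestor is Heine's
formula for orthogonal polynomials. It is either derived from determinants of
moments \cite{Szego,VanAssche}, or verified by using the antisymmetry of the
Vandermonde determinant \cite[Section 5.2.1]{EKR}.

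The contribution of this note is a proof which needs none of these tools. It
rests on one observation: the weight of a corner clears the denominators in
Lagrange's formula at that corner, and what is left is a term of a normal
equation. The terms are collected by deleting one index from each corner. That
way of regrouping a sum is an old device in Kirchhoff's theory of electrical
networks, where one edge is deleted from each spanning tree (see
\cite{Maurer,Nerode}).

Section~\ref{sec:setup} defines the shrinkages and states the averaging theorem,
together with the companion result of \cite{Foschi} on sign patterns. Both are
proven in Section~\ref{sec:proofs}. Section~\ref{sec:disc} displays the
cancellation on a small example and compares the argument with the earlier ones.

\section{PLS regressions and their shrinkages}
\label{sec:setup}

Consider the regression of $\tilde y\in\Real^N$ on a matrix
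$X\in\Real^{N\times m}$ with singular value decomposition
$X=U\Lambda^{1/2}R^T$, and let $y=R^TX^T\tilde y$. As in \cite{Foschi},
$\Lambda=\diag(\lambda)$ with $\lambda_1>\dots>\lambda_m>0$. Let $\ones$ denote
a vector of ones, and set $\psi_i=y_i^2$, $Y=\diag(y)$ and $\Psi=Y^2$. In the
principal coordinates, the PLS estimator with $n$ directions, $1\le n<m$, is
\cite{Helland}
\[
  \hat\beta=K(K^T\Lambda K)^{-1}K^Ty,\qquad K=YV,\qquad
  V=\begin{pmatrix}\ones&\Lambda\ones&\cdots&\Lambda^{n-1}\ones\end{pmatrix}.
\]
Hence $\hat\beta_i=\omega_i\,y_i/\lambda_i$, where the \emph{shrinkage vector}
$\omega$ is defined by
\begin{equation}\label{eq:def}
  \omega=Q\ones,\qquad Q=\Lambda V(V^T\Psi\Lambda V)^{-1}V^T\Psi .
\end{equation}

The vector $Va$ lists the values at $\lambda_1,\dots,\lambda_m$ of the
polynomial of degree less than $n$ with coefficients $a$. For $a\ne0$ it
therefore has fewer than $n$ zero elements. It follows that
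$V^T\Psi\Lambda V$ is positive definite, so that \eqref{eq:def} is well posed,
as soon as $y$ has at least $n$ non-zero elements.

Let $z=\ones-\omega$. By \eqref{eq:def}, $V^T\Psi z=0$. These are the
\emph{normal equations}, and they can be written as
\begin{equation}\label{eq:normal}
  \sum_{i=1}^m\psi_i\,z_i\,q(\lambda_i)=0
  \qquad\text{for every polynomial $q$ of degree less than $n$.}
\end{equation}

\subsection{Main results}

Let $[m,k]$ be the family of the $k$-element subsets of $[m]=\{1,\dots,m\}$.
For $\tau\subseteq[m]$, write $x^\tau=\prod_{i\in\tau}x_i$, and let $S_\tau^Tx$
be the subvector of $x$ indexed by $\tau$. Empty products are equal to one.

\begin{lemma}\label{lem:corner}
For $\tau\in[m,n]$, exactly one vector of $\opspan(\Lambda V)$ is equal to one
at all the positions in $\tau$. It is
$\omega_{(\tau)}=\Lambda V(S_\tau^T\Lambda V)^{-1}\ones$, and its elements are
\[
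  \omega_{(\tau),i}=1-\prod_{j\in\tau}\Big(1-\frac{\lambda_i}{\lambda_j}\Big).
\]
\end{lemma}

\begin{proof}
For $a\neq0$ the vector $\Lambda Va$ has fewer than $n$ zero elements, so
$S_\tau^T\Lambda V$ is non-singular. The polynomial
$1-\prod_{j\in\tau}(1-x/\lambda_j)$ is a combination of $x,\dots,x^n$, and it
equals one at $\lambda_j$ for $j\in\tau$.
\end{proof}

The vectors $\omega_{(\tau)}$, which do not depend on $y$, are called the
\emph{corners}. The main theorem is the following.

\begin{theorem}[{\cite[Theorem 2.3]{Foschi}}; see also \cite{BGL1}]
\label{thm:avg}
If $y$ has at least $n$ non-zero elements, then
\[
  \omega=\frac{\sum_{\tau\in[m,n]}\psi^\tau\pi_\tau\,\omega_{(\tau)}}
              {\sum_{\tau\in[m,n]}\psi^\tau\pi_\tau},
  \qquad\text{where}\qquad
  \pi_\tau=\lambda^\tau\prod_{\substack{i,j\in\tau\\ j<i}}
  (\lambda_i-\lambda_j)^2 .
\]
\end{theorem}

The second result describes which coefficients can be expanded. Sign changes
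are counted after the zero elements have been discarded.

\begin{theorem}[\cite{ButlerDenham}, {\cite[Theorem 2.4]{Foschi}}]
\label{thm:signs}\leavevmode
\begin{description}
\item[a)] If $y$ has more than $n$ non-zero elements, then $\omega-\ones$ has
  exactly $n$ sign changes and $\omega_m<1$.
\item[b)] Every sequence in $\{+,-\}^m$ that has $n$ sign changes and ends with
  $-$ is the signature of $\omega-\ones$ for some $y$.
\end{description}
\end{theorem}

The hypothesis in a) is left implicit in the statement given in \cite{Foschi}.
It cannot be dropped: if the support of $y$ is a set $\tau\in[m,n]$ containing
$m$, then $\omega_m=\omega_{(\tau),m}=1$.

\section{Interpolation of PLS shrinkages}
\label{sec:proofs}

For $\sigma\subseteq[m]$ let $q_\sigma(x)=\prod_{j\in\sigma}(x-\lambda_j)$, and
write $\tau-i$ for $\tau\setminus\{i\}$. Lagrange's formula states that, for a
polynomial $f$ of degree less than $|\tau|$,
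\begin{equation}\label{eq:lagrange}
  f(x)=\sum_{i\in\tau}f(\lambda_i)\,
  \frac{q_{\tau-i}(x)}{q_{\tau-i}(\lambda_i)} .
\end{equation}
Indeed, both sides have degree less than $|\tau|$, and they agree at the
$|\tau|$ points $\lambda_i$, $i\in\tau$.

\subsection{The shrinkage vector as an average}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Set $c_\tau=\psi^\tau\pi_\tau$ for subsets $\tau$ of any size. Separating the
factors that involve an index $i\in\tau$ gives
\begin{equation}\label{eq:weights}
  c_\tau=c_{\tau-i}\;\psi_i\,\lambda_i\,q_{\tau-i}(\lambda_i)^2 .
\end{equation}
Let $\tau\in[m,n]$. The vector $\omega_{(\tau)}-\omega$ belongs to
$\opspan(\Lambda V)$, so its elements are $\lambda_kf(\lambda_k)$, $k\in[m]$,
for a polynomial $f$ of degree less than $n$. At a position $i\in\tau$ it equals
$1-\omega_i=z_i$, that is, $f(\lambda_i)=z_i/\lambda_i$. Then, by
\eqref{eq:lagrange} and \eqref{eq:weights},
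\begin{equation}\label{eq:deviation}
  c_\tau\,(\omega_{(\tau),k}-\omega_k)
  =\lambda_k\sum_{i\in\tau}c_{\tau-i}\,q_{\tau-i}(\lambda_k)\;
   \psi_i\,z_i\,q_{\tau-i}(\lambda_i).
\end{equation}
Summing over $\tau$, and collecting the terms with the same $\sigma=\tau-i$,
gives
\[
  \sum_{\tau\in[m,n]}c_\tau\,(\omega_{(\tau),k}-\omega_k)
  =\lambda_k\sum_{\sigma\in[m,n-1]}c_\sigma\,q_\sigma(\lambda_k)
   \sum_{i\notin\sigma}\psi_i\,z_i\,q_\sigma(\lambda_i).
\]
The inner sum can be extended to all $i\in[m]$, because $q_\sigma(\lambda_i)=0$
for $i\in\sigma$. As $q_\sigma$ has degree $n-1$, that sum is zero by
\eqref{eq:normal}. Thus
$\sum_\tau c_\tau\omega_{(\tau)}=(\sum_\tau c_\tau)\,\omega$. Finally,
$\sum_\tau c_\tau>0$, since no $c_\tau$ is negative and $c_\tau>0$ when $\tau$
lies in the support of $y$.
\end{proof}

No element of $\psi$ has been divided by, so responses with null elements need
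no separate treatment. The other forms of the theorem given in
\cite[Theorem 3.2 and Corollary 3.3]{Foschi} follow at once. Let
$p_\tau=c_\tau/\sum_{s\in[m,n]}c_s$ be the normalised weights.

\begin{corollary}
Let $\alpha=(V^T\Psi\Lambda V)^{-1}V^T\psi$,
$\alpha_{(\tau)}=(S_\tau^T\Lambda V)^{-1}\ones$ and
$z_{(\tau)}=\ones-\omega_{(\tau)}$. Under the hypothesis of
Theorem~\ref{thm:avg},
\[
  \alpha=\sum_{\tau\in[m,n]}p_\tau\alpha_{(\tau)}
  \qquad\text{and}\qquad
  z=\sum_{\tau\in[m,n]}p_\tau z_{(\tau)}.
\]
\end{corollary}

\begin{proof}
The matrix $\Lambda V$ has full column rank, and it maps $\alpha$ to $\omega$
and $\alpha_{(\tau)}$ to $\omega_{(\tau)}$. This gives the first identity. The
second holds because the $p_\tau$ add up to one.
\end{proof}

\begin{remark}
The vector $\ones$ plays no special role. Let
$Q_\tau=\Lambda V(S_\tau^T\Lambda V)^{-1}S_\tau^T$ and $b\in\Real^m$. The proof
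applies unchanged with $Qb$, $Q_\tau b$ and $b-Qb$ in place of $\omega$,
$\omega_{(\tau)}$ and $z$. Hence the whole projection is an average:
$Q=\sum_\tau p_\tau Q_\tau$.
\end{remark}

\subsection{The sign patterns of $z$}

Theorem~\ref{thm:signs} also follows from \eqref{eq:normal} and
\eqref{eq:lagrange}, without the theory of totally positive matrices used in
\cite{Foschi}. The argument for a) is the classical one that locates the zeros
of orthogonal polynomials \cite[Section 3.3]{Szego}. That a) is a consequence of
the location of these zeros was noted in \cite[Section 4.2]{BGL2}.

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
a) By \eqref{eq:def}, $z_i=r(\lambda_i)$ for a polynomial $r$ of degree at most
$n$ with $r(0)=1$. So $z$ has at most $n$ zero elements, and $\psi_iz_i\ne0$ for
some $i$. Suppose that $z$ has $s$ sign changes. For each of them, choose a root
of $r$ strictly between the two eigenvalues concerned. These roots
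$\theta_1,\dots,\theta_s$ are distinct and larger than $\lambda_m$. In
particular, $s\le n$.

Let $q(x)=\prod_{k=1}^s(x-\theta_k)$. The products $z_iq(\lambda_i)$ with
$z_i\ne0$ are non-zero and all have the same sign. Hence
$\sum_i\psi_iz_iq(\lambda_i)\ne0$, and \eqref{eq:normal} forces $s=n$.
Consequently $r(x)=\prod_{k=1}^n(1-x/\theta_k)$ and $z_m=r(\lambda_m)>0$.

b) The given sequence splits $[m]$ into consecutive blocks $B_0,\dots,B_n$ of
constant sign, and $z$ is required to have sign $(-1)^{n-k}$ on $B_k$. For
$k=1,\dots,n$, choose $\theta_k$ strictly between the eigenvalues of $B_{k-1}$
and those of $B_k$. The vector $z^*$ with elements
$z_i^*=\prod_{k=1}^n(1-\lambda_i/\theta_k)$ has the required signs, and
$\ones-z^*\in\opspan(\Lambda V)$.

Let $T$ consist of one index from each block. For $i\in T\cap B_k$ the sign of
$q_{T-i}(\lambda_i)$ is $(-1)^k$, so that
\[
  \psi_i=\frac{(-1)^n}{z_i^*\,q_{T-i}(\lambda_i)}>0,\qquad i\in T .
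\]
Set $\psi_i=0$ for $i\notin T$, and $y_i=\sqrt{\psi_i}$. For $q$ of degree less
than $n$, comparing the coefficients of $x^n$ in \eqref{eq:lagrange} on the set
$T$ gives $\sum_{i\in T}q(\lambda_i)/q_{T-i}(\lambda_i)=0$. This says that
$V^T\Psi z^*=0$, whence $Qz^*=0$. Since $Q$ fixes $\opspan(\Lambda V)$
pointwise, $\omega=Q(\ones-z^*)=\ones-z^*$.
\end{proof}

\section{An example and a discussion}
\label{sec:disc}

\subsection{The cancellation}

\begin{example}
Let $m=3$, $n=2$, $\lambda=(3,2,1)$ and $y=\ones$. Then $\omega=(0.9,1.2,0.9)$.
The corners are
\[
  \omega_{(12)}=(1,1,\tfrac23),\qquad
  \omega_{(13)}=(1,\tfrac43,1),\qquad
  \omega_{(23)}=(0,1,1),
\]
and their weights $c_\tau$ are $6$, $12$ and $2$. Let $u_j$ have elements
$\lambda_k(\lambda_k-\lambda_j)$, so that $u_1=(0,-2,-2)$, $u_2=(3,0,-1)$ and
$u_3=(6,2,0)$. The three instances of \eqref{eq:deviation} are
\[
\begin{array}{rcrrr}
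  6\,(\omega_{(12)}-\omega)&=& 0.6\,u_1&{}+0.2\,u_2,&\\[.3ex]
 12\,(\omega_{(13)}-\omega)&=&-0.6\,u_1&           &{}+0.2\,u_3,\\[.3ex]
  2\,(\omega_{(23)}-\omega)&=&         &{}-0.2\,u_2\phantom{,}&{}-0.2\,u_3.
\end{array}
\]
Each row is a Lagrange formula. Each column on the right is a normal equation,
and so adds up to zero. The general proof sums the same kind of array, with
rows indexed by $[m,n]$ and columns by $[m,n-1]$.
\end{example}

\subsection{On the earlier proofs}

In the proof by Cramer's rule \cite{Foschi,Holmes}, each coefficient is written
as a ratio of determinants, and both are expanded by the Cauchy--Binet formula.
The resulting ratios of minors are identified with the coefficients of the
corners, and the Vandermonde determinant is evaluated to obtain $\pi_\tau$. That
proof can be told briefly, but only because these three theorems on determinants
are taken as known. The induction of \cite{DW} avoids the Cauchy--Binet formula.
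In exchange, it passes through the subsets of every size from $m$ down to $n$,
with rank-one updates of determinants and inverses, and the Vandermonde
determinant is still needed to reach $\pi_\tau$. Both arguments have the merit
of applying to any design matrix, whereas the present one exploits the
polynomial structure of PLS.

In the approach by orthogonal polynomials, \eqref{eq:normal} identifies $z$ with
the values of the $n$-th orthogonal polynomial of the measure
$\sum_i\psi_i\delta_{\lambda_i}$, normalised at the origin.
Theorem~\ref{thm:avg} is then Heine's formula for that measure, so that quoting
the formula amounts to quoting the theorem. Its derivation from moments
\cite{Szego,VanAssche} expands a determinant and symmetrises over permutations.
Its direct verification \cite{EKR} needs an antisymmetry argument in $n+1$
variables, followed by the uniqueness of the orthogonal polynomial.

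The proof in Section~\ref{sec:proofs} replaces these steps by one exchange of
two finite sums. The weights enter only through \eqref{eq:weights}, which is
read off their definition, and their total is never evaluated. Apart from the
definitions, the only fact used is that a non-zero polynomial of degree less
than $n$ has fewer than $n$ roots. This comparison concerns the proofs just
described; the papers \cite{BGL1,Chang} are credited for their statements, and
their proofs have not been examined here.

\section{Conclusions}

The representation of the PLS shrinkage vector as an average of corners has been
proven, with its exact weights, for every response for which the estimator is
defined. The proof shows why the weights take that form: they turn the
deviations of the corners from the shrinkage vector into terms of the normal
equations. The normal equations and Lagrange's formula also suffice to determine
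the patterns of shrinkage and expansion, so that both main results of
\cite{Foschi} rest on polynomial interpolation alone.

\end{document}
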